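# What Policy Gradient Does on a Fractal Landscape

Claude

*Autonomous unpublished manuscript*

## Abstract

The policy optimization objective of a chaotic system can be fractal, and this has been proposed as a reason why policy gradient fails. Roughness alone, however, does not say where training goes. We prove that for every smooth deterministic MDP, every smooth policy class and almost every cost, gradient flow on the horizon-$H$ objective passes through at most $\gamma^{-H}e^{o(H)}$ distinguishable state trajectories, however long it runs in a bounded parameter region. No hyperbolicity or ergodicity is assumed, and the rate is sharp. When the closed loop has a uniform spectral gap at $1/\gamma$, we identify the limit of training as $H\to\infty$: it is a gradient flow restricted to the directions in which the fractal objective is still differentiable. With one fast direction, REINFORCE has the same limit as its exploration noise vanishes. On toral systems, training conserves the symbolic itinerary of the initial policy, and so fails on a problem that can be solved in three steps.

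## 1 Introduction

Policy gradient methods often fail on control problems with unstable dynamics. Wang, Herbert and Gao [21] proposed that the cause lies in the objective itself. If trajectories separate at a rate $\lambda>-\log\gamma$, the objective is only guaranteed to be Hölder continuous with exponent $-\log\gamma/\lambda$, and their experiments show fractal landscapes. They argue that descent directions are then absent, so that first-order methods fail.

This last step is a claim about optimization, and regularity estimates do not settle it. An algorithm differentiates a truncated or noisy objective, which is smooth. Its path is chosen by the landscape, so it need not visit typical parameters. With many parameters, it might go around the ridges that block a one-dimensional slice. We study the training path directly and obtain three results.

First, the discount factor bounds the entropy of training in *every* smooth system. Changing the first $H$ states noticeably dissipates at least $\gamma^He^{-o(H)}$ of the objective, along any route in parameter space. Gradient flow can therefore make at most $\gamma^{-H}e^{o(H)}$ such changes. A segment on which the sensitivity grows like $e^{\lambda H}$ requires about $e^{\lambda H}$ of them. Thus the threshold $\lambda=-\log\gamma$ of [21] also governs where training can move.

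Second, under a spectral gap at $1/\gamma$, training converges to an explicit differential equation. Descent curves do exist on the fractal landscape, and training follows them. It is confined to the directions that do not excite the fast instability.

Third, when there is one fast direction, small exploration noise leads to the same equation.

Section 3 sets up the problem and Section 4 presents these results. Section 5 derives a conservation law and a provable failure case. The appendices contain complete proofs.

## 2 Related work

**Rough objectives and exploding gradients.** The closest works are [21] and its sequel [22], which interprets Gaussian policies as mollifiers and argues that the deterministic limit is ill-posed. Hölder estimates for value functions also appear in [11], and a distributional remedy is proposed in [17]. Exploding gradient estimates in chaotic simulators are studied in [13, 15, 19], and the small-noise variance of REINFORCE in [10]. These works describe objectives and estimators. We are not aware of an earlier entropy bound or limit equation for the training path on a chaotic landscape.

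**Oscillating energies.** Fine oscillations can pin a gradient flow and produce dry friction [1, 6]. We borrow that viewpoint. There the oscillations are prescribed, usually periodic. Here they are generated by an arbitrary dynamical system, on many anisotropic scales.

**Smooth dynamics.** Derivatives along non-diverging trajectories are the basis of shadowing sensitivity analysis [20], whose limitations are examined in [5]. Our limit equation uses such a derivative, although the algorithms never compute it. The proofs use Yomdin's reparametrizations and near-critical values [24, 25], Ruelle's idea of integrating by parts in the unstable direction [18], and Franks' semiconjugacy [8]. Discretizing trajectories and then perturbing in triangular order is in the spirit of Kaloshin and Hunt [14].

## 3 Preliminaries

### 3.1 Control Systems and Their Objectives

States lie in $\mathcal X=\mathbb T^{n_1}\times\mathbb R^{n-n_1}$ with the flat metric, where $\mathbb T=\mathbb R/\mathbb Z$. Actions lie in $\mathbb R^m$ and parameters in $\mathbb R^N$. As in [21], the initial state $s_0$ is fixed, and
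$$s_{t+1}=f(s_t,a_t),\qquad a_t=\pi_\theta(s_t).$$
Write $F_\theta(s)=f(s,\pi_\theta(s))$ and $c_t(\theta)=c(s_t,a_t)$. The objectives to be minimized are
$$J_H=\sum_{t=0}^H\gamma^tc_t,\qquad J=\sum_{t=0}^\infty\gamma^tc_t .$$
We assume throughout:

- **(A.1)** $f$, $\pi$ and $c$ are $C^\infty$ in all arguments, each derivative of positive order is bounded, and $c$ is bounded.
- **(A.2)** There are a closed cube $\Theta\subset\mathbb R^N$ and a compact set $\mathcal S\ni s_0$ with $F_\theta(\mathcal S)\subset\mathcal S$ for all $\theta\in\Theta$.

For deterministic policies, the bounds in (A.1) can be arranged by a cutoff. We also use the extended state $x_t=(\theta,s_t)\in X:=\Theta\times\mathcal S$ and the map $\Phi(\theta,s)=(\theta,F_\theta(s))$. Fix $L\ge e/\gamma$ with $\|D\Phi\|\le L$.

### 3.2 Training dynamics

Training time is denoted by $u$. Exact backpropagation through $H$ steps gives the flow
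$$\dot\theta(u)=-\nabla J_H(\theta(u)).\tag{1}$$

A Gaussian policy uses $a_t=\pi_\theta(s_t)+\sigma z_t$, with independent standard normal $z_t$ and $\sigma\le1$. Let $c^\sigma_k(\theta)=\mathbb E\,c(s_k,a_k)$ and $J^\sigma=\sum_k\gamma^kc_k^\sigma$. Differentiating the joint density of the actions gives
$$|\nabla c^\sigma_k|\le C(k+1)/\sigma,\qquad \|\nabla^2c^\sigma_k\|\le C(k+1)^2/\sigma^2.\tag{2}$$
REINFORCE [23] draws a fresh rollout at each iteration and sets
$$\theta^{(l+1)}=\theta^{(l)}-h\hat g_l,\qquad \hat g_l=\frac1\sigma\sum_{k\ge0}\gamma^kc(s_k,a_k)\sum_{t\le k}\partial_\theta\pi_\theta(s_t)^\top z_t .\tag{3}$$
We use only that $\hat g_l$ is conditionally unbiased for $\nabla J^\sigma(\theta^{(l)})$, with conditional second moment at most $C/\sigma^2$.

### 3.3 Counting Trajectories

Following Bowen [2], put $d_H(\theta,\theta')=\max_{t\le H}|s_t(\theta)-s_t(\theta')|$. Then $d_H(\theta,\theta')\le L^H|\theta-\theta'|$.

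**Definition 3.1.** (Trajectory count) For a path $\Gamma$ in $\Theta$, let $\mathcal N_H(\Gamma)$ be the least number of consecutive subpaths of $d_H$-diameter at most $1/H$ into which $\Gamma$ can be cut.

### 3.4 Almost Every Cost

Some costs, such as constants, do not see the dynamics. We exclude them by an arbitrarily small smooth random perturbation. Fix $\phi\in C_c^\infty((-1,1)^n)$ with $\phi\ge0$ and $\phi=1$ on $[-\frac12,\frac12]^n$. Let $\mathcal G_j\subset\mathcal X$ be the set of points of the grid $2^{-j}\mathbb Z^n$ within distance $\sqrt n$ of $\mathcal S$.

**Definition 3.2.** (Almost every cost) A property holds for *almost every cost* if, for every $c^\circ$ satisfying (A.1) and every $\varepsilon_0>0$, it holds with probability one for
$$c(s,a)=c^\circ(s,a)+\varepsilon_0\sum_{j\ge2}2^{-j^2}\sum_{y\in\mathcal G_j}\xi_{j,y}\,\phi(2^j(s-y)),$$
where the $\xi_{j,y}$ are independent and uniform on $[0,1]$.

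These costs satisfy (A.1) with bounds independent of the coefficients. Such a property is prevalent in the sense of [12].

## 4 Training Paths in the Policy Space

### 4.1 Entropy of the Training Path

The first theorem makes no assumption on the dynamics beyond smoothness. It includes the undiscounted case.

**Theorem 4.1.** (Entropy of training) *Assume (A.1)–(A.2) and let $\gamma\in(0,1]$. For almost every cost and every $\epsilon>0$, the following holds for all large $H$. Every absolutely continuous path $\Gamma$ in $\Theta$ satisfies*
$$\mathcal N_H(\Gamma)\le1+\gamma^{-H}e^{\epsilon H}\int_\Gamma|\nabla J_H|\,|d\theta| .\tag{4}$$
*In particular, every solution of (1) contained in $\Theta$ has $\mathcal N_H\le\gamma^{-H}e^{2\epsilon H}$, whatever its starting point and duration.*

Along (1), the integral in (4) equals the decrease of $J_H$, which is $O(H)$. This gives the last assertion. It also applies to the polygonal path of gradient descent with step at most $1/(2\sup\|\nabla^2J_H\|)$, where the integral is at most twice the decrease. A positive definite preconditioner in (1) with condition number $e^{o(H)}$ does not change the exponential rate.

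**Proof sketch of Theorem 4.1:** Suppose a path of Euclidean diameter about $\varrho$ changes the trajectory but has a tiny integral. Call a point flat if $\varrho|\nabla J_H|$ is small there. We show that, for a random cost, all flat points at this level of $J_H$ have their states close to a bounded number of trajectories. Some subpath therefore still changes the trajectory and avoids all flat points. The gradient is large on it, so it is exponentially shorter than $\varrho$. After a bounded number of repetitions, the subpath is too short to change the trajectory. See Appendix B.1.

**Example 4.1.** (Sharpness) On $\mathbb T$, let $f(s,a)=2s+a$, $\pi_\theta=\theta$ and $s_0=0$, with a cost close to $1-\cos2\pi s$. For $\gamma<1/2$, the functions $J_H$ converge in $C^1$ to a nonconstant limit. From a point with $J'\neq0$, the flow sweeps a fixed interval. Since $s_H=(2^H-1)\theta$, it has $\mathcal N_H\ge2^H/C$. Letting $\gamma\uparrow1/2$ shows that $\gamma^{-H}$ cannot be replaced by $\gamma^{-\rho H}$ for any fixed $\rho<1$.

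With one parameter, as in the logistic model of [21], training stops altogether.

**Corollary 4.1.** (Freezing) *Let $N=1$ and $\Lambda=\{\theta\in\Theta:\liminf_t\frac1t\log|\partial_\theta s_t|>-\log\gamma\}$. For almost every cost and Lebesgue almost every $\theta_0\in\Lambda$, the solutions $\theta_H$ of (1) from $\theta_0$ satisfy $\sup_{u\ge0}|\theta_H(u)-\theta_0|\to0$ as $H\to\infty$.*

### 4.2 The Limiting Flow

Now let $\gamma<1$, and define the space of slow parameter directions
$$E(\theta)=\Big\{v\in\mathbb R^N:\ \sum_t\gamma^t|Ds_t(\theta)v|<\infty\Big\}.$$
We make two further assumptions.

- **(A.3)** There is a continuous field of subspaces $W(x)\subset\mathbb R^n$, $x\in X$, of codimension $d\ge1$, with $D_sF_\theta\,W(x)\subset W(\Phi x)$. For some $C$ and $1<\nu_0<1/\gamma<\mu_0$, and all $t\geq0$,
$$|D_sF_\theta^tw|\le C\nu_0^t|w|\quad(w\in W),\qquad \operatorname{dist}(D_sF^t_\theta w,W)\ge C^{-1}\mu_0^t\operatorname{dist}(w,W)\quad(w\in\mathbb R^n).$$
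- **(A.4)** $\dim E(\theta)$ is constant on $\Theta$.

Assumption (A.3) says that $d$ directions expand faster than the discount decays. For $\gamma$ near $1$, it covers expanding maps and uniformly hyperbolic attractors. It also permits the neutral direction of a sampled flow. We show in Appendix B.3 that $E(\theta)$ is the kernel of a continuous matrix of rank at most $d$. Hence (A.4) holds locally on an open dense set.

Let $P_\theta$ be the orthogonal projection onto $E(\theta)$.

**Proposition 4.1.** (Slow gradient) *Under (A.1)–(A.4), the series*
$$G(\theta)=\sum_{t\ge0}\gamma^tP_\theta\nabla c_t(\theta)$$
*converges uniformly to a continuous vector field. Along any absolutely continuous path with $\dot\theta\in E(\theta)$ almost everywhere, $J$ is absolutely continuous, with derivative $\langle G(\theta),\dot\theta\rangle$.*

Thus $J$ decreases at rate $|G|^2$ along solutions of
$$\dot\theta=-G(\theta),\qquad\theta(0)=\theta_0,\tag{5}$$
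which exist by Peano's theorem. Call $(\theta_0,U)$ *admissible* if $\theta_0$ is interior to $\Theta$ and no solution of (5) reaches $\partial\Theta$ by time $U$.

**Theorem 4.2.** (Limit of backpropagation) *Assume (A.1)–(A.4). For almost every cost and every admissible $(\theta_0,U)$, the solutions $\theta_H$ of (1) from $\theta_0$ approach the set of solutions of (5), uniformly on $[0,U]$, as $H\to\infty$. Moreover,*
$$\int_0^U|\nabla J_H(\theta_H(u))-G(\theta_H(u))|^2\,du\to0 .$$
*If $W$ is uniformly exponentially contracted, the solution of (5) is unique, and $\sup_t|s_t(\theta(u))-s_t(\theta_0)|\le Cu$.*

So the gradients converge along the training path, even where $J$ has no gradient. If $E(\theta)=\{0\}$, the limit is constant. Otherwise training can make progress, but only within $E$.

### 4.3 Stochastic Policies

For $d=1$, the restriction to $E$ is a property of the landscape and does not depend on the algorithm.

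**Proposition 4.2.** (Rigidity) *Assume (A.1)–(A.4) with $d=1$. For almost every cost, the following holds for every absolutely continuous path in $\Theta$ with $\dot\theta\in L^2$. The function $J(\theta(\cdot))$ has bounded variation if and only if $\dot\theta\in E(\theta)$ almost everywhere.*

**Theorem 4.3.** (Limit of REINFORCE) *Assume (A.1)–(A.4) with $d=1$ and $\dim E=N-1$. Suppose that each $F_\theta$, $\theta\in\Theta$, maps $\mathcal S$ into its interior in $\mathcal X$. For almost every cost and every admissible $(\theta_0,U)$, the following holds. If $\sigma\to0$ and $h/\sigma^4\to0$, then the uniform distance on $[0,U]$ from $u\mapsto\theta^{(\lfloor u/h\rfloor)}$, started at $\theta_0$, to the set of solutions of (5) tends to zero in probability.*

**Proof sketch of Theorem 4.3:** Any limit path has finite energy, and $J$ is monotone along it. By Proposition 4.2, it is tangent to $E$. It remains to prove that $P_\theta\nabla J^\sigma\to G$. A slow direction of the noiseless trajectory is not slow for a noisy one. We correct it by changing one early action, and then integrate by parts in that action. See Appendix B.6.

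**Example 4.2.** On $\mathcal S=\mathbb T$, let $f(s,a)=2s+a$, $s_0=1/3$ and $\gamma=0.9$. Take $\pi_\theta(s)=\theta_1+\theta_2\sin2\pi s$ with $|\theta_i|\le0.05$. The assumptions hold with $W=\{0\}$, and $E(\theta)$ is orthogonal to
$$\sum_{t\ge0}\frac{(1,\sin2\pi s_t)}{(F_\theta^{t+1})'(s_0)} .$$
At $\theta=0$, it is spanned by $v=(-\sqrt3/6,1)$, and $Ds_tv$ alternates between $0$ and $1/\sqrt3$. For a cost $c(s)$ we get
$$\langle G(0),v\rangle=\frac{\gamma\,c'(2/3)}{\sqrt3\,(1-\gamma^2)}.$$
So (5) is in general nontrivial, and both algorithms follow it.

## 5 A Conservation Law

Let $\mathcal S=\mathbb T^n$ and $f(s,a)=As+a$. Here $A$ is an integer matrix whose eigenvalues have modulus less than $1$ or greater than $1/\gamma$, with at least one of the latter kind. Let $\Pi^u$ be the spectral projection onto its expanding subspace. The policy class is arbitrary, subject to (A.1) and an actuator bound $|\pi_\theta|\le\bar a$. It may contain stabilizing policies, since we do not assume (A.3). Define
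$$I(\theta)=\sum_{t\ge0}A^{-t-1}\Pi^ua_t(\theta),$$
with inverses taken on the expanding subspace. This is Franks' semiconjugacy [8], evaluated at $s_0$ and translated. For $A=2$, the binary digits of $s_0+I$ form the symbolic itinerary of the trajectory.

**Theorem 5.1.** (Conservation of the itinerary) *For almost every cost there is $\epsilon_1>0$ such that, for all large $H$, every solution of (1) contained in $\Theta$ satisfies, for all $u$ and $t$,*
$$|I(\theta(u))-I(\theta(0))|\le e^{-\epsilon_1H},\qquad |s_t(\theta(u))-s_t(\theta(0))|\le C_A\bar a+\|A^t\|e^{-\epsilon_1H}.$$

*Proof.* Lift the trajectory to $\mathbb R^n$ by $\tilde s_{t+1}=A\tilde s_t+a_t$. Then
$$\Pi^u\tilde s_t=A^t(\Pi^u\tilde s_0+I)-\sum_{k\ge0}A^{-k-1}\Pi^ua_{t+k}.\tag{6}$$
On a subpath of $d_H$-diameter at most $1/H$, the continuous lift $\tilde s_H$ varies by at most $1/H$. By (6), $I$ varies there by at most $C\mu^{-H}$, for some fixed $\mu>1/\gamma$. Summing over the subpaths given by Theorem 4.1, with $\epsilon$ small, proves the first bound. The second follows from (6), because the actions contribute at most $C_A\bar a$ to the contracting component. ∎

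**Example 5.1.** (Provable failure) Take $A=2$, $\frac12<\gamma<1$, $s_0=1/3$, $\bar a=1/12$ and $c^\circ=1-\cos2\pi s$. The actions $\frac1{12},0,0,\dots$ give the trajectory $\frac13,\frac34,\frac12,0,0,\dots$, of cost $4.5+O(\varepsilon_0/(1-\gamma))$. A smooth feedback within the actuator bound realizes it and stabilizes $0$, as in classical chaos control [16].

Now start training from the zero policy, for which $I=0$. By (6), each $s_t$ stays within $\frac1{12}+o(1)$ of $\frac13$ or $\frac23$, where $c\ge1-o(1)$. Therefore
$$\liminf_{H\to\infty}\ \inf_uJ_H(\theta_H(u))\ge\frac1{1-\gamma},$$
where $u$ ranges up to the exit time from $\Theta$. At $\gamma=0.99$, this is a cost of $100$ against about $4.5$. The conclusion holds for every such policy class and every cube $\Theta$, however large.

## 6 Conclusion

A fractal landscape can have descent curves, and policy gradient finds them. What it cannot do is use the fast instability to reach a different trajectory. The entropy bound expresses this restriction for all smooth systems, and equation (5) describes the remaining motion under a spectral gap.

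The results are asymptotic, for a fixed initial state and policy class, and we do not estimate how large $H$ must be. They do not cover momentum, large steps or a fixed noise level. For Gaussian policies, the case of several fast directions remains open.

## A Tools from semialgebraic geometry

For a map $g$ on $[0,1]^N$, put $[g]_r=\max_{1\le k\le r}\sup\|D^kg\|$, with suprema over the open cube. In this section, $C_r$ depends only on $r,N,n$.

We use the **Yomdin–Gromov algebraic lemma** [9, 3], in the form stated in [4, §2.1.2]. If $P:[0,1]^N\to\mathbb R^n$ is a polynomial map of degree at most $r$, then the preimage of a unit cube is the union of the images of at most $C_r$ continuous maps $\chi:[0,1]^N\to[0,1]^N$. These maps are analytic in the interior and satisfy $[\chi]_r\le1$ and $[P\circ\chi]_r\le1$.

The next lemma is Yomdin's argument [25], keeping track of the Euclidean size.

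**Lemma A.1.** *Let $\epsilon>0$. For every sufficiently large $r$, there are $\eta,C>0$ with the following property. Let $H\ge1$ and $\bar\theta\in\Theta$, and let $Q$ be a cube of side $\varrho\le4\operatorname{diam}\Theta$. Then $\{\theta\in Q:d_H(\theta,\bar\theta)\le\eta\}$ is covered by the images of at most $Ce^{\epsilon H}$ maps $\psi:[0,1]^N\to Q$ with $[\psi]_r\le\varrho$ and $[x_t\circ\psi]_r\le C$ for all $t\le H$.*

*Proof.* First let $g:[0,1]^N\to\mathbb R^n$ satisfy $[g]_r\le M$, with $M\ge1$. Divide the cube into $\lceil M^{1/r}\rceil^N$ subcubes and rescale each. Then $g$ differs from its Taylor polynomial of degree $r-1$ by at most $C_r$, together with all derivatives up to order $r$. By the algebraic lemma, the preimage under $g$ of a unit ball is covered by $C_rM^{N/r}$ maps $\chi$ with $[\chi]_r\le1$ and $[g\circ\chi]_r\le C_r$.

Fix a block length $p$. We construct by induction on $l$ charts covering $\{\theta\in Q:d_{lp}(\theta,\bar\theta)\le\eta\}$ and satisfying
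$$[\psi]_r\le\min(\varrho,\eta),\qquad[s_{ip}\circ\psi]_r\le\eta\quad(i\le l).$$
For $l=0$, a bounded number of affine charts suffices. Given a chart at stage $l$, the chain rule gives
$$[s_{(l+1)p}\circ\psi]_r\le2L^p\eta+O_{r,p}(\eta^2)\le3L^p\eta$$
for small $\eta$. For small $\eta$, the lift of this map to $\mathbb R^n$ also meets at most one lift of the $\eta$-ball around $s_{(l+1)p}(\bar\theta)$.

Apply the first paragraph to $g=\eta^{-1}s_{(l+1)p}\circ\psi$. The maps $\psi\circ\chi$ satisfy all the required bounds up to a factor $C_r$, and a subdivision into $C_r$ subcubes removes this factor.

Each block multiplies the number of charts by at most $C_rL^{pN/r}$. Take $r>2N\log L/\epsilon$, and then $p>2\log C_r/\epsilon$. The remaining times are handled by composing with $\Phi^i$, $i<p$. ∎

**Lemma A.2.** *Let $P,R$ be real polynomials of degree at most $r$ on $[0,1]^N$, and let $\delta,\rho>0$. Consider the set of $\xi\in[0,1]$ for which some $\tau\in[0,1]^N$ satisfies*
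$$R(\tau)\ge\rho,\qquad|(P+\xi R)(\tau)|\le\delta,\qquad|\nabla(P+\xi R)(\tau)|\le\delta .$$
*This set has measure at most $C_r\delta/\rho$.*

*Proof.* By semialgebraic choice [7], a witness $\tau$ can be chosen as a semialgebraic function of $\xi,\delta,\rho$ and the coefficients. The monotonicity theorem holds uniformly in semialgebraic families [7]. Hence, up to finitely many points, our set is a union of at most $C_r$ intervals on which every coordinate of $\tau(\xi)$ is $C^1$ and monotone.

On such an interval $\mathcal I$, the function $\xi\mapsto(P+\xi R)(\tau(\xi))$ is bounded in absolute value by $\delta$. Its derivative is at least $\rho-\delta|\tau'|$. Integration gives $\rho|\mathcal I|\le(N+2)\delta$. ∎

## B Proofs omitted in Section 4

Constants do not depend on $H$, $\sigma$ or the coefficients $\xi_{j,y}$.

### B.1 Proof of Theorem 4.1

Fix $\epsilon\in(0,1)$ and put
$$\delta=e^{-\epsilon H},\qquad j=\lceil H^{1/3}\rceil,\qquad b=\varepsilon_02^{-j^2},\qquad\kappa=2\sqrt n\,2^{-j}.$$
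Both $1/b$ and $|\mathcal G_j|$ are $e^{o(H)}$, and $\kappa$ is eventually smaller than every power of $1/H$. The objective $J_H$ is affine in $\xi_y:=\xi_{j,y}$, with slope
$$R_y(\theta)=b\sum_{t\le H}\gamma^t\phi(2^j(s_t(\theta)-y)).$$
Here the *states* of $\theta$ are $s_0(\theta),\dots,s_H(\theta)$. We will use the following observation.

(∗) If $y\in\mathcal G_j$ is nearest to a state $s$ of $\theta\in\Theta$, then $R_y(\theta)\ge b\gamma^H$. Also, $R_y$ vanishes near every parameter whose states are all farther than $\kappa$ from $s$.

A *window* is a triple $(Q,\bar\theta,\bar J)$ as follows:

- $Q$ is a cube meeting $\Theta$, with dyadic side $\varrho\in[L^{-2H},4\operatorname{diam}\Theta]$ and corners in $(\varrho/2)\mathbb Z^N$;
- $\bar\theta$ belongs to a fixed $L^{-2H}$-net of $\Theta$ with $O(L^{2NH})$ points;
- $\bar J\in\delta\gamma^H\mathbb Z$ and $|\bar J|\le CH$, where $C$ is such that $|J_H|+1\le CH$.

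There are at most $e^{C_1H}$ windows. Call $\theta\in\Theta\cap Q$ *flat* for the window if
$$d_H(\theta,\bar\theta)\le2/H,\qquad|J_H(\theta)-\bar J|\le\delta\gamma^H,\qquad\varrho|\nabla J_H(\theta)|\le\delta\gamma^H .$$

**Step 1: one coefficient.** Fix a window, a point $y\in\mathcal G_j$, and any values in $[0,1]$ of the other coefficients. We claim that, for large $H$, the set of $\xi_y$ for which some flat $\theta$ has $R_y(\theta)\ge b\gamma^H$ has measure at most $e^{-\epsilon H/2}$.

Apply Lemma A.1 with $\epsilon/8$, and divide each chart into $\lceil(e/\gamma)^{H/r}\rceil^N$ subcubes. For large $r$, this gives at most $Ce^{\epsilon H/4}$ charts. In each chart, the two functions
$$(J_H|_{\xi_y=0}-\bar J)\circ\psi\qquad\text{and}\qquad R_y\circ\psi$$
have $r$-th derivatives of size $O(H(\gamma/e)^H)=o(\delta\gamma^H)$. So they are $o(\delta\gamma^H)$-close in $C^1$ to polynomials $P$ and $R$ of degree less than $r$.

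Since $\|D\psi\|\le\varrho$, a flat point as in the claim is a witness in Lemma A.2, with tolerance $2\delta\gamma^H$ and lower bound $b\gamma^H/2$. The total measure is at most $Ce^{\epsilon H/4}\delta/b\le e^{-\epsilon H/2}$.

**Step 2: flat points have few trajectories.** Fix an integer $k>2C_1/\epsilon$. Consider the event that some window has flat points $\theta_1,\dots,\theta_k$ such that each has a state farther than $\kappa$ from all states of its predecessors. By (∗), there are then distinct $y_1,\dots,y_k\in\mathcal G_j$ with
$$R_{y_i}(\theta_i)\ge b\gamma^H,\qquad R_{y_l}=0\ \text{near }\theta_i\quad(l>i).$$

Fix the window and the $y_i$, and condition on all other coefficients. Let $\mathcal E_i$ be the event that, after $\xi_{y_{i+1}},\dots,\xi_{y_k}$ are replaced by zero, some flat point has $R_{y_i}\ge b\gamma^H$. The configuration above implies every $\mathcal E_i$.

The event $\mathcal E_i$ depends only on $\xi_{y_1},\dots,\xi_{y_i}$. By Step 1, its probability given the first $i-1$ of them is at most $e^{-\epsilon H/2}$. A union bound shows that the event under consideration has probability at most
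$$e^{C_1H}\,|\mathcal G_j|^k\,e^{-k\epsilon H/2},$$
which is summable in $H$.

By the Borel–Cantelli lemma, a greedy selection of such points almost surely stops before $k$, for all large $H$ and all windows. So every window has a set $\mathcal Z$ of at most $k(H+1)$ points such that all states of all its flat points are within $\kappa$ of $\mathcal Z$.

**Step 3: shrinking the path.** Suppose that $\Gamma$ has $d_H$-diameter $1/H$ and
$$\int_\Gamma|\nabla J_H|\,|d\theta|<\delta^2\gamma^H .\tag{7}$$
We claim the following for each fixed $i\geq1$ and all large $H$. Every subpath $\Gamma'$ of $d_H$-diameter at least $H^{-i}$ contains a subpath $\Gamma''$ of $d_H$-diameter at least $H^{-i-2}$ whose Euclidean diameter satisfies
$$\operatorname{diam}\Gamma''\le4\delta\operatorname{diam}\Gamma'.$$

Indeed, $\operatorname{diam}\Gamma'\ge H^{-i}L^{-H}\ge L^{-2H}$. Choose a window with $\Gamma'\subset Q$ and $\varrho\le4\operatorname{diam}\Gamma'$. Take $\bar\theta$ nearest to a point of $\Gamma'$, and $\bar J$ nearest to the value of $J_H$ at that point. By (7), the first two flatness conditions hold on all of $\Gamma'$.

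There are $t\le H$ and $\theta'\in\Gamma'$ such that the function $\theta\mapsto|s_t(\theta)-s_t(\theta')|$ takes all values in $[0,H^{-i}]$ on $\Gamma'$. By Step 2, its values at flat points lie in $k(H+1)$ intervals of length $2\kappa$. The rest of $[0,H^{-i}]$ contains a closed interval of length $H^{-i-2}$.

Let $\Gamma''$ be a subpath mapped onto this interval. It has no flat points, so $|\nabla J_H|>\delta\gamma^H/\varrho$ along it. By (7), its length is at most $\delta\varrho$. This proves the claim.

Applying the claim $l$ times gives
$$H^{-1-2l}L^{-H}\le(4\delta)^l\operatorname{diam}\Theta .$$
For a fixed $l>\log L/\epsilon$ and large $H$, this is false. So every path of $d_H$-diameter $1/H$ has integral at least $\gamma^He^{-2\epsilon H}$.

Any path can be cut into subpaths of $d_H$-diameter exactly $1/H$, apart from a last one of smaller or equal diameter. This gives (4) with $2\epsilon$ in place of $\epsilon$. Finally, let $\epsilon$ run through a sequence tending to zero. ∎

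### B.2 Proof of Corollary 4.1

Let $\theta_0$ be a density point of $\Lambda$ in the interior of $\Theta$. One-dimensional flows are monotone. So if the conclusion fails, a fixed interval $\mathcal I\subset\Theta$ with endpoint $\theta_0$ is swept for infinitely many $H$.

For some $\rho>1/\gamma$, we have $|\partial_\theta s_H|\ge\rho^H$ for all large $H$ on a fixed subset of $\mathcal I$ of positive measure. On the other hand, the integral of $|\partial_\theta s_H|$ over the image of a chart from Lemma A.1 is at most $C$. Theorem 4.1 therefore gives
$$\int_{\mathcal I}|\partial_\theta s_H|\le C\gamma^{-H}e^{3\epsilon H}.$$
For small $\epsilon$, this is a contradiction. ∎

### B.3 Slow directions and proof of Proposition 4.1

Let $w^\perp$ denote the component of $w$ orthogonal to $W$, at the relevant base point. Let $\mathcal A_x^t:W(x)^\perp\to W(\Phi^tx)^\perp$ be induced by $D_sF^t_\theta$. By (A.3), $\|(\mathcal A_x^t)^{-1}\|\le C\mu_0^{-t}$. Define
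$$\omega_x(v,w)=w^\perp+\sum_{t\ge0}(\mathcal A_x^{t+1})^{-1}\big(\partial_\theta F(\Phi^tx)v\big)^\perp,\qquad q_\theta v=\omega_{(\theta,s_0)}(v,0).$$
Then $\omega$ is continuous, has rank $d$, and satisfies $\omega_{\Phi x}D\Phi(x)=\mathcal A^1_x\omega_x$.

Let $(v,w)\in\ker\omega_x$ and $(v,w_t)=D\Phi^t(v,w)$. Then $|w_t^\perp|\le C|v|$. So the $W$-component of $w_t$ evolves under $D_sF_\theta|_W$ with forcing $O(|v|)$. It follows that
$$\|D\Phi^t|_{\ker\omega}\|\le C\nu_0^t .\tag{8}$$
If $W$ is uniformly exponentially contracted, the right side can be replaced by $C$.

Vectors outside $\ker\omega$ grow at rate at least $\mu_0$. Hence $E(\theta)=\ker q_\theta$, and $P_\theta$ is continuous by (A.4). By (8), $|P_\theta\nabla c_t|\le C\nu_0^t$. Since $\gamma\nu_0<1$, Proposition 4.1 follows by termwise integration. ∎

Now fix $\nu_0<\nu<1/\gamma<\mu<\mu_0$. We need a standard cone estimate.

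**Lemma B.1.** *For every $\beta>0$, there are $\eta>0$ and continuous families of seminorms $|\cdot|_\pm$ on $\mathbb R^{N+n}$, indexed by $x\in X$, with the following properties.*

1. *$|Y|_+\asymp|\omega_xY|$, with constants independent of $\beta$. Also, $|Y|_-\le\beta|Y|$ and $|Y|_++|Y|_-\asymp|Y|$.*
2. *Let $x,x'\in X$, $|x'-\Phi x|\le\eta$ and $\|M-D\Phi(x)\|\le\eta$. Measure $Y$ at $x$ and $MY$ at $x'$. Then*
$$|MY|_-\le\nu\max(|Y|_+,|Y|_-),\qquad\text{and}\qquad|MY|_+\ge\mu|Y|_+\ \text{ if }|Y|_+\ge|Y|_- .$$

*Proof.* Choose $\nu_0<\nu_1<\nu$ and $\mu<\mu_1<\mu_0$. Choose $p$ so that $\mathcal A^p$ expands all vectors by at least $\mu_1^p$. Let $\Pi$ be the orthogonal projection onto $\ker\omega_x$, and put
$$|Y|_+=\sum_{t<p}\mu_1^{-t}|\mathcal A^t_x\omega_xY|,\qquad|Y|_-=\beta'\sum_{t\ge0}\nu_1^{-t}|D\Phi^t\Pi Y| .$$
Then $|D\Phi Y|_+\ge\mu_1|Y|_+$ and $|D\Phi Y|_-\le\nu_1|Y|_-+C\beta'|Y|_+$. Take $\beta'$ small, and then choose $\eta$ by uniform continuity. ∎

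Call $\{|Y|_+\ge|Y|_-\}$ *the cone*. Consider a solution of $Y_{t+1}=M_tY_t$, $0\le t<T$, whose steps satisfy the conditions in part 2. Once it enters the cone, it stays there, and $|Y_t|_+$ grows by a factor at least $\mu$ per step. Before that, $|Y_t|_-$ grows by a factor at most $\nu$ per step. Consequently,
$$|Y_t|\le C\big(\nu^t|Y_0|+\mu^{t-T}|Y_T|_+\big),\tag{9}$$
$$|Y_0|_+\le\max\big(\beta|Y_0|,\ \mu^{-T}|Y_T|_+\big).\tag{10}$$
By the mean value formula, these bounds apply to the difference of two orbits that stay sufficiently close to a reference orbit in $X$.

**Lemma B.2.** *Let absolutely continuous paths $\theta^i:[0,U]\to\Theta$ converge uniformly to $\theta$, with $\dot\theta^i$ bounded in $L^2$. Suppose that $H_i\to\infty$ and $\mu^{-H_i}\mathcal N_{H_i}(\theta^i)\to0$. Then $\dot\theta\in E(\theta)$ almost everywhere.*

*Proof.* Fix an interval $\mathcal I\subset[0,U]$ and $\beta>0$. Divide $\mathcal I$ into at most $\mathcal N_{H_i}(\theta^i)+H_i$ intervals, each of length at most $U/H_i$ and with image of $d_{H_i}$-diameter at most $1/H_i$.

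For the images $\theta',\theta''$ of consecutive division points, the extended orbits are uniformly $o(1)$-close up to time $H_i$. By (10),
$$|q_{\theta'}(\theta''-\theta')|\le C\beta|\theta''-\theta'|+C\mu^{-H_i},$$
with $C$ independent of $\beta$. Sum these bounds and use the continuity of $q$. The lengths of the paths are bounded, so
$$\limsup_i\Big|\int_{\mathcal I}q_{\theta^i}\dot\theta^i\Big|\le C\beta .$$
Since $\dot\theta^i\rightharpoonup\dot\theta$ in $L^2$ and $\beta$ is arbitrary, $\int_{\mathcal I}q_\theta\dot\theta=0$. This holds for every $\mathcal I$. ∎

### B.4 Proof of Theorem 4.2

We first give a compactness argument, which also serves for Theorem 4.3. Consider paths $\theta^i$ stopped at time $U_i$, the minimum of $U$ and their exit time from $\Theta$. Suppose that, uniformly up to that time,
$$\theta^i(u)=\theta_0-\int_0^ug^i+o(1),\qquad J(\theta^i(u))=J(\theta_0)-\int_0^u|g^i|^2+o(1).\tag{11}$$
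Suppose also that, uniformly before that time,
$$P_{\theta^i}g^i=G(\theta^i)+o(1).\tag{12}$$
Extend $g^i$ by zero. By (11), the $g^i$ are bounded in $L^2$. Along a subsequence, $U_i\to U_*$, the stopped paths converge uniformly to a path $\theta$ in $\Theta$, and $g^i\rightharpoonup-\dot\theta$. By (11), $J\circ\theta$ is nonincreasing.

Suppose that $\theta$ is tangent to $E$. Then (12) gives $\dot\theta=P_\theta\dot\theta=-G(\theta)$ on $[0,U_*]$. By admissibility, $\theta$ stays away from $\partial\Theta$, so $U_i=U$ eventually. By (11) and Proposition 4.1,
$$\int_0^U|g^i|^2\to J(\theta_0)-J(\theta(U))=\int_0^U|G(\theta)|^2 .$$
Hence $g^i\to G(\theta)$ strongly in $L^2$.

**Convergence.** For (1), take $g^i=\nabla J_{H_i}(\theta_{H_i})$. Then (11) holds because $J_H\to J$ uniformly, and (12) holds by Proposition 4.1. Tangency follows from Theorem 4.1, with $e^{2\epsilon}<\gamma\mu$, and Lemma B.2. This applies to every sequence $H_i\to\infty$, which proves both convergence statements.

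**Uniqueness.** Suppose that $W$ is uniformly exponentially contracted. The improved form of (8) shows that, along a solution of (5), the maps $u\mapsto x_t(\theta(u))$ are Lipschitz uniformly in $t$. This gives the stated bound on the states.

Let two solutions agree at some time. At nearby times their values $\theta,\theta'$ have orbits that are close for all $t$. With $\Delta=|\theta-\theta'|$, letting $T\to\infty$ in (9) gives $|x_t-x'_t|\le C\nu^t\Delta$.

For a unit vector $v'\in E(\theta')$, the sequence $Y'_t=Dx_t(\theta')v'$ is bounded and satisfies
$$Y'_{t+1}=D\Phi(x_t)Y'_t+O(\nu^t\Delta).$$
Apply $\omega$ and solve backwards from infinity. This gives $|\omega_{x_t}Y'_t|\le C\nu^t\Delta$. At $t=0$, we get $|v'-P_\theta v'|\le C\Delta$ by (A.4). The two spaces have equal dimension, so $\|P_\theta-P_{\theta'}\|\le C\Delta$.

The difference $Y'_t-Dx_t(\theta)P_\theta v'$ starts at $O(\Delta)$, and its component normal to $\ker\omega$ is $O(\nu^t\Delta)$. Its component in $\ker\omega$ evolves under a bounded propagator with forcing $O(\nu^t\Delta)$. So the whole difference is $O(\nu^t\Delta)$.

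Summing the derivatives of the costs with weights $\gamma^t$ gives $|\langle G(\theta')-G(\theta),v'\rangle|\le C\Delta$. Together with the bound on the projections, this yields $|G(\theta')-G(\theta)|\le C\Delta$. Grönwall's inequality proves uniqueness. ∎

### B.5 Proof of Proposition 4.2

One implication is Proposition 4.1. For the other, choose $\alpha\in(0,1]$ with $\gamma L^\alpha<1$. Then choose $\epsilon\in(0,1)$ with
$$e^\epsilon<\gamma\mu,\qquad e^{-\epsilon}\ge\max(\gamma,(\gamma\nu)^\alpha).$$
Keep the notation $\delta,b,\kappa$ and the net from B.1. We prove that, almost surely, for all large $H$:

(†) *No path of $d_H$-diameter at least $1/H$ has both its Euclidean diameter and its oscillation of $J$ at most $\delta\gamma^H$.*

Given (†), a path of finite length on which $J$ has bounded variation has $\mathcal N_H=O(1/(\delta\gamma^H))=o(\mu^H)$. Lemma B.2, applied to a constant sequence of paths, then finishes the proof.

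Call a path from $\theta_a$ to $\theta_b$ *short* if its Euclidean diameter is at most $\delta\gamma^H$, and $d_H(\theta_a,\cdot)\le1/H$ along it, with equality at $\theta_b$. This notion does not involve the cost. Every path violating (†) contains a short one.

Given a short path, let $\bar\theta$ be a net point nearest to $\theta_a$. Since $d=1$, we may regard
$$\ell(\theta)=\omega_{x_H(\bar\theta)}\big(x_H(\theta)-x_H(\bar\theta)\big)$$
as a real number. Let $\theta,\theta'$ lie on short paths with the same $\bar\theta$. Then $|\theta-\theta'|\le4\delta\gamma^H$, and (9) along the orbit of $\bar\theta$ gives
$$|x_t(\theta)-x_t(\theta')|\le C\big(\nu^t\delta\gamma^H+|\ell(\theta)-\ell(\theta')|\big),\qquad t\le H.\tag{13}$$

Apply (13) to $\theta_a$ and $\theta_b$, noting that $|\ell(\theta_a)|\le CL^{-H}$. For a fixed $\rho_0>0$, the values of $\ell$ on the path cover one of the intervals $\pm[\rho_0/H,2\rho_0/H]$. Sort short paths into classes according to $\bar\theta$ and this interval.

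If $\ell(\theta)=\ell(\theta')$, then (13) also gives
$$|J(\theta)-J(\theta')|\le C\delta\gamma^H\sum_{t\le H}(\gamma\nu)^t+C\sum_{i\ge1}\gamma^{H+i}\big(L^i(\gamma\nu)^H\big)^\alpha\le C\delta\gamma^H .\tag{14}$$
For the tail we used $\min(1,x)\le x^\alpha$.

Fix a large integer $k$, and one reference path in each nonempty class, independently of the cost. On it choose $\theta_1,\dots,\theta_k$ with $\ell(\theta_i)$ in the interval of the class, such that $s_H(\theta_i)$ is farther than $\kappa$ from $s_t(\theta_l)$ for all $l<i$ and $t\le2H$. This is possible because each of the $O(H)$ forbidden balls excludes a set of $\ell$-values of diameter $O(\kappa+\gamma^H)$.

Suppose some path in the class has oscillation at most $\delta\gamma^H$. By (14) and $\gamma^H\le\delta$, all the numbers $J_{2H}(\theta_i)$ lie within $C\delta\gamma^H$ of one $\bar J\in\delta\gamma^H\mathbb Z$ with $|\bar J|\le C$.

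Let $y_i$ be a grid point nearest to $s_H(\theta_i)$. Then $J_{2H}(\theta_i)$ does not depend on $\xi_{y_l}$ for $l>i$, and has slope at least $b\gamma^H$ in $\xi_{y_i}$. For a given class and $\bar J$, the probability is therefore at most $(C\delta/b)^k$. There are at most $e^{C_2H}$ choices of class and $\bar J$, with $C_2$ independent of $k$. For $k>C_2/\epsilon$, the Borel–Cantelli lemma proves (†). ∎

### B.6 Proof of Theorem 4.3

**Lemma B.3.** *Under the assumptions of Theorem 4.3, $P_\theta\nabla J^\sigma(\theta)\to G(\theta)$ uniformly on $\Theta$ as $\sigma\to0$.*

*Proof.* Fix $\theta\in\Theta$ and a unit vector $v\in E(\theta)$. All estimates will be uniform in both. Put $K=\log(1/\sigma)$. Let $\mathcal C_k(\theta,w)$ be the $k$-th cost when $a_t=\pi_\theta(s_t)+w_t$, so that $c_k^\sigma=\mathbb E\,\mathcal C_k(\theta,\sigma z)$. With the norm $\|w\|=\max_{t\le k}|w_t|$, the first two derivatives of $\mathcal C_k$ are bounded by $L_1^{k+1}$, for some $L_1>1$.

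For $k\le K/(2\log L_1)$, this gives $|\nabla c^\sigma_k-\nabla c_k|\le C(k+1)\sigma^{1/2}$. By (2), the terms with $k\ge2K/\log(1/\gamma)$ contribute $o(1)$ to $\nabla J^\sigma$. Since $\gamma\nu<1$, it suffices to prove that, for the remaining $k$,
$$|\partial_vc_k^\sigma|\le CK\nu^k.\tag{15}$$

*An action that excites the fast direction.* We have $\partial_\theta F=\partial_af\,\partial_\theta\pi$. The series for $q_\theta$ converges uniformly, and $q_\theta\ne0$ on $\Theta$. So there are a bounded time $i$ and a unit action vector $e_*$ for which $|(\partial_af(s_i,a_i)e_*)^\perp|$ is bounded below. Let $\partial$ denote differentiation in $w_i$ along $e_*$. For small $\sigma$, we have $k>i$.

On the convex set $\{\|w\|\le2\sigma K\}$, the disturbed extended states $x_t$ stay in $X$, and Lemma B.1 applies to the Jacobians $M_t$ of the disturbed steps. Both
$$Y_t=\partial_vx_t\qquad\text{and}\qquad Z_t=\partial x_t$$
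evolve under $M_t$ for $t>i$. Choose $\beta$ so small that $|Z_{i+1}|_-\le(\nu/\mu)|Z_{i+1}|_+$. This inequality persists, and $|Z_{t+1}|_+\ge\mu|Z_t|_+$.

Let $V_t$ be any solution on $[t_1,t_2]\subset[i+1,k]$, and let $\zeta$ be a scalar such that $V_{t_2}-\zeta Z_{t_2}$ is zero or outside the cone. The same then holds at all earlier times. At time $t_1$, the triangle inequality gives
$$(1-\nu/\mu)\,|\zeta|\,|Z_{t_1}|_+\le|V_{t_1}|_++|V_{t_1}|_- .$$
Therefore
$$|\zeta|\,|Z_{t_1}|\le C|V_{t_1}|,\qquad|V_t-\zeta Z_t|\le C\nu^{t-t_1}|V_{t_1}| .\tag{16}$$
Since $d=1$, we can always choose $\zeta$ with $V_{t_2}-\zeta Z_{t_2}\in\ker\omega$. This yields
$$\|M_{t_2-1}\cdots M_{t_1}\|\le C|Z_{t_2}|/|Z_{t_1}| .\tag{17}$$

*The correction.* Approximate $\ker\omega$ by a fixed smooth hyperplane field near $X$. Rotate that field by a constant rotation close to the identity, so that it equals $\ker\omega$ at the noiseless point $x_k(0)$. The resulting field $\widetilde W$ has uniformly bounded derivative. If the approximation is close enough, its nonzero vectors lie outside the cone. Hence $Z_k$ is uniformly transverse to it.

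Define $\zeta(w)$ by $Y_k-\zeta Z_k\in\widetilde W(x_k)$. Then $\zeta(0)=0$, because $v\in E(\theta)$. By (16),
$$|\zeta|\le C,\qquad|Y_t-\zeta Z_t|\le C\nu^t\quad(i<t\le k).$$

Let a prime denote differentiation in any direction of norm one in $w$. We have $x'_{t+1}=M_tx'_t+O(1)$ and $\sum_{t>i}|Z_t|^{-1}\le C$. So (17) gives $|x'_t|\le C|Z_t|$, and hence $\|M'_t\|\le C|Z_t|$, for $t>i$.

The vectors $S_t=Y'_t-\zeta Z'_t$ satisfy $|S_{i+1}|\le C$ and
$$S_{t+1}=M_tS_t+M_t'(Y_t-\zeta Z_t).$$
By (17), $|S_k|\le C\nu^k|Z_k|$. Let $\tilde\omega$ be a local unit conormal of $\widetilde W$. Differentiating $\tilde\omega(x_k)(Y_k-\zeta Z_k)=0$ gives
$$|\zeta'|\,|Z_k|\le C\big(|x_k'|\nu^k+|S_k|\big)\le C\nu^k|Z_k| .$$
Thus $|\zeta'|\le C\nu^k$. Since $\zeta(0)=0$, it follows that $|\zeta|\le C\sigma K\nu^k$.

*Integration by parts.* Let $\chi(w)\in[0,1]$ be a product of smooth cutoffs, one for each $w_t$. We take it equal to $1$ for $\|w\|\le\sigma K$ and supported in $\|w\|<2\sigma K$, with $|\partial\chi|\le C/(\sigma K)$. Since $k=O(K)$,
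$$\mathbb E[(1-\chi)|\partial_v\mathcal C_k|]\le C(k+1)L_1^{k+1}e^{-K^2/4}=o(1).$$
On the support of $\chi$,
$$|(\partial_v-\zeta\partial)\mathcal C_k|\le C|Y_k-\zeta Z_k|\le C\nu^k .$$
Finally, Gaussian integration by parts gives
$$\mathbb E[\chi\zeta\,\partial\mathcal C_k]=\mathbb E\Big[\mathcal C_k\Big(\chi\zeta\,\frac{\langle z_i,e_*\rangle}{\sigma}-\partial(\chi\zeta)\Big)\Big]=O(K\nu^k).$$
These three estimates prove (15). ∎

We now prove the theorem. Put $g_l=\nabla J^\sigma(\theta^{(l)})$ and $m_l=\hat g_l-g_l$. By (2) and Taylor's formula,
$$J^\sigma(\theta^{(l+1)})=J^\sigma(\theta^{(l)})-h|g_l|^2-h\langle g_l,m_l\rangle+O(h^2\sigma^{-2}|\hat g_l|^2).$$
Consider the first $\lceil U/h\rceil$ steps. The martingales $h\sum m_l$ and $h\sum\langle g_l,m_l\rangle$ have second moments $O(h/\sigma^2)$ and $O(h/\sigma^4)$. The sum of the absolute remainders has expectation $O(h/\sigma^4)$. By Doob's and Markov's inequalities, all three tend to zero uniformly, in probability.

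Given any sequence $(\sigma,h)$ as in the theorem, pass to a subsequence along which they tend to zero almost surely. We also have $J^\sigma\to J$ uniformly, because each term converges uniformly and $c$ is bounded. Hence the piecewise constant interpolations of $\theta^{(l)}$ and $g_l$ satisfy (11). Lemma B.3 gives (12).

Every limit path has $\dot\theta\in L^2$, and $J$ is nonincreasing along it. By Proposition 4.2, it is tangent to $E$. The argument of B.4 shows that it solves (5) on $[0,U]$. So every sequence has a subsequence along which the distance to the solution set tends to zero almost surely, which proves convergence in probability. ∎
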